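\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\hu}{\mathrm{hu}}
\newcommand{\amul}{a_{\mathrm{mul}}}
\newcommand{\asnorm}[1]{\|\,|#1|\,\|}

\title{Order-Aware Robustness Certification Under Floating-Point Execution, with Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Lipschitz certificate describes a network that computes with real numbers. Murray recently made it sound for floating-point execution by subtracting a bound on the rounding error from the margin. For a layer of width $n$ and unit roundoff $u$, his bound can be $n^{3/2}u$ times the size of the signal.

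We give a certificate that accepts every input his does, at the same cost per input. If the rows of a layer add their products in a common order, the factor falls to about $nu$. The order need not be known and may change between runs. Under pairwise summation the factor is $O(\sqrt n\,u)$. For known orders, a convex program computes the constant of our analysis to within a factor $1.26$, for every weight matrix.

We also prove matching lower bounds in actual round-to-nearest arithmetic. For every weight matrix and every set of permitted orders, once $u$ is small enough, our charge for the matrix-vector product is at most $57$ times an error that really occurs after a perturbation of the weights that vanishes with $u$. For every summation tree, there are deep ReLU networks on which the whole correction to the margin is attained up to an absolute constant.
\end{abstract}

\section{Introduction}

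A classifier is robust at an input $x$ if it assigns one class to the whole ball of radius $\varepsilon$ around $x$. Lipschitz-based certification~\cite{leino} establishes this by comparing the margin at $x$ with $\varepsilon$ times a Lipschitz constant. That argument ignores rounding, and Murray~\cite{murray} showed that floating-point execution can refute the certificates even of a formally verified certifier~\cite{tobler}. His main theorem repairs the check with an additive correction that covers rounding on the whole ball. To our knowledge it is the strongest result of this kind.

The correction can be expensive. On Murray's CIFAR-10 model it is on average larger than the Lipschitz term itself, and it lowers the certified rate from $46.1\%$ to $18.9\%$, or to $33.0\%$ with his pre-deployment measurements. We ask how large such a correction has to be.

The answer depends on whether different rows of a weight matrix $W$ may add their products in different orders (Sections~\ref{sec:background} and~\ref{sec:semantics}). If they may, the right constant for a layer with $n$ inputs is of order $nu\asnorm{W}$, which is what Murray charges. If they share an order, even an unknown one, it is of order $nu\|W\|$, which can be $\sqrt n$ times smaller. The execution that Murray mechanises is of this second kind. If the orders are known, a convex program finds the right constant for the particular matrix (Section~\ref{sec:modulus}).

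Our main theorem turns these constants into a robustness check (Section~\ref{sec:certificate}). It contains Murray's theorem and both of its pre-deployment variants. It can also propagate errors with arbitrary Lipschitz constants of subnetworks, so it can improve on his theorem with no assumption on the orders.

We then show that the constants cannot be improved much further (Section~\ref{sec:lower}). It would not be enough to show that they are tight in the standard error model, since real rounding errors are determined by the data and many operations are exact. We prove that, for any summation tree, a small change to the weights makes round-to-nearest arithmetic commit a fixed fraction of the model's worst-case error. Section~\ref{sec:comparison} compares the old and new bounds on examples.

\paragraph{Use of generative AI.}
This paper was written by an AI model. Unlike those of~\cite{murray}, its proofs are not mechanised, and it reports no experiments.

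\section{Background and Motivation}\label{sec:background}

\subsection{Networks and Floating-Point Arithmetic}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $|\cdot|$ for the entrywise absolute value, and $B(c,r)$ for a closed Euclidean ball. A network has layers
\[
F_\ell(z)=\varphi_\ell(W_\ell z+b_\ell),\qquad W_\ell\in\R^{m_\ell\times n_\ell},\qquad 1\le\ell\le L,
\]
and $w_{\ell,i}$ is row $i$ of $W_\ell$. As in~\cite{murray}, each $\varphi_\ell$ acts entrywise, fixes $0$, is $\lambda_\ell$-Lipschitz and is evaluated without rounding, and $\varphi_L$ is the identity. The real activations are $z_0=x$ and $z_\ell=F_\ell(z_{\ell-1})$.

The floating-point format is binary, with $p\ge2$ significand bits, unit roundoff $u=2^{-p}$ and largest value $F_{\max}$. It rounds to nearest, ties to even, with gradual underflow. An exact result of magnitude below $F_{\max}$ does not overflow, and then~\cite{higham}
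\begin{equation}\label{eq:model}
\fl(a\circ b)=(a\circ b)(1+\delta)+\eta,\qquad |\delta|\le u,\quad |\eta|\le\amul .
\end{equation}
Here $\amul$ is half the least positive subnormal, and $\eta=0$ for additions. Put
\[
\gamma_n=(1+u)^n-1,\qquad A_n=(1+u)^{n-1}n\,\amul .
\]
Weights, biases and inputs are representable. The computed activations are $\hat z_0=x$ and $\hat z_\ell=\varphi_\ell(\fl(\fl(W_\ell\hat z_{\ell-1})+b_\ell))$.

Fix a class $i^*$. For $j\ne i^*$, the real margin $M_j(x)$ is entry $i^*$ of $z_L$ minus entry $j$. The computed margin $\hat M_j(x)$ is the same exact difference for $\hat z_L$. We abbreviate $\tilde w_j=|w_{L,i^*}|+|w_{L,j}|$ and $\tilde b_j=|b_{L,i^*}|+|b_{L,j}|$.

\subsection{Murray's Certificate and Where It Loses}\label{sec:murray}

Murray bounds $\|z_\ell\|$ on $B(x,\varepsilon)$ by the \emph{deterministic radii} $r_0=\|x\|+\varepsilon$ and $r_\ell=\lambda_\ell(\|W_\ell\|r_{\ell-1}+\|b_\ell\|)$. In our notation, he sets $D^{\rm M}_0=0$, $\rho^{\rm M}_\ell=r_\ell+D^{\rm M}_\ell$ and
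\begin{align}
D^{\rm M}_\ell&=\lambda_\ell\Bigl[\|W_\ell\|D^{\rm M}_{\ell-1}+\gamma_{n_\ell+1}\asnorm{W_\ell}\,\rho^{\rm M}_{\ell-1}+u\|b_\ell\|+(1+u)^2A_{n_\ell}\sqrt{m_\ell}\Bigr],\label{eq:murrayD}\\
E^{\rm M}_j(\varepsilon)&=\|w_{L,i^*}-w_{L,j}\|D^{\rm M}_{L-1}+\gamma_{n_L+1}\|\tilde w_j\|\rho^{\rm M}_{L-1}+u\tilde b_j+2(1+u)^2A_{n_L}.\label{eq:murrayE}
\end{align}
Let $L_j$ be a Lipschitz constant of $M_j$ on the ball. Subject to overflow checks, his theorem certifies $x$ when, for all $j\ne i^*$,
\[
\hat M_j(x)-L_j\varepsilon-E^{\rm M}_j(0)-E^{\rm M}_j(\varepsilon)>0 .
\]
His Hybrid-Centre variant replaces $E^{\rm M}_j(0)$ by a measured bound on the error at $x$. His Measured-Radii variant also substitutes measured bounds on $\|z_\ell\|$ for the radii in the error terms.

The norm $\asnorm{W}$ in~\eqref{eq:murrayD} can be $\sqrt n$ times $\|W\|$, as it is for a Hadamard matrix. It appears because each row is analysed separately, and a row that adds its positive products first has large partial sums. But one order cannot do this to all rows of an orthogonal matrix. When the rows have added the same set of products, their partial sums form the image under $W$ of a subvector of the input, and $\|W\|$ controls that image.

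\section{Floating-Point Semantics with Summation Orders}\label{sec:semantics}

A \emph{summation tree} $T$ is a rooted tree with leaves $1,\dots,n$ in which every internal node has two children. We identify a node $v$ with its set of leaves. Its depth is $d(v)$, with the root at depth $0$, and $h(T)\le n-1$ is the largest depth. The vector $z^v$ agrees with $z$ on $v$ and is zero elsewhere. The value $\fl_T(w\cdot z)$ is computed by one rounded product at each leaf and one rounded sum at each internal node.

A \emph{schedule} for an $m\times n$ matrix assigns a tree $T_i$ to each row $w_i$. A \emph{policy} $\mathcal P$ is a nonempty set of schedules. On each run, each layer may use any schedule in its policy, chosen with full knowledge of the input. The \emph{free} policy contains all schedules and gives the semantics of~\cite{murray}. The \emph{shared} policy contains those with $T_1=\dots=T_m$. A \emph{fixed} policy contains one schedule.

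\paragraph{One dot product.}
Define
\[
\sigma_T(w,z)=\sum_{v\in T}|w\cdot z^v|,\qquad
\psi_T(w,z)=u\sum_{v\in T}(1+u)^{d(v)}|w\cdot z^v|,
\]
where the sums include the leaves. Let $e_v$ be the computed value at $v$ minus $w\cdot z^v$. By~\eqref{eq:model}, $e_v=\delta_v\,w\cdot z^v+\eta_v$ at a leaf, and
\[
e_v=(1+\delta_v)(e_{v'}+e_{v''})+\delta_v\,w\cdot z^v
\]
at a node with children $v',v''$. Unrolling the recurrence bounds the error at the root by $\psi_T(w,z)+A_n$. This is the argument of Hallman and Ipsen~\cite[Lemma~2.3]{hallman}, with products and underflow included.

Expanding each $|w\cdot z^v|$ by the triangle inequality gives $|w_kz_k|$ the coefficient $u\sum_{d=0}^{d(k)}(1+u)^d=\gamma_{d(k)+1}$. Finally, by induction on the tree, the value at a node $v$ has magnitude at most $(1+u)^{|v|}\,|w|\cdot|z^v|+A_{|v|}$, both before and after rounding. Together these give the following.

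\begin{lemma}[Error in terms of partial sums]\label{lem:dot}
Let $w$, $z$ and the scalar $b$ be representable, with $(1+u)^n|w|\cdot|z|+A_n+|b|<F_{\max}$. Then $\fl(\fl_T(w\cdot z)+b)$ is computed without overflow, and
\[
|\fl_T(w\cdot z)-w\cdot z|\le\psi_T(w,z)+A_n .
\]
Moreover $\psi_T(w,z)\le\gamma_{h(T)+1}\,|w|\cdot|z|$ for all real $w,z$.
\end{lemma}

\paragraph{One matrix-vector product.}
The \emph{rounding seminorm} and the \emph{rounding modulus} of $W$ under $\mathcal P$ are
\[
\Phi(z)=\max_{(T_1,\dots,T_m)\in\mathcal P}\Bigl(\sum_i\psi_{T_i}(w_i,z)^2\Bigr)^{1/2},\qquad K=\max_{\|z\|\le1}\Phi(z).
\]
Each $\psi_T(w,\cdot)$ is a seminorm, and hence so is $\Phi$. In the absence of overflow, every representable $z\in B(c,\rho)$ therefore satisfies
\begin{equation}\label{eq:charge}
\|\fl(Wz)-Wz\|\le\Phi(c)+K\rho+A_n\sqrt m .
\end{equation}

\section{Bounding the Rounding Modulus}\label{sec:modulus}

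\subsection{Bounds in Closed Form}

The shape of a tree enters through the number
\[
\chi(T)=\max_{\|z\|\le1}\sum_{v\in T}\|z^v\| .
\]
It equals $1$ for a leaf. By Cauchy--Schwarz, a tree whose root has subtrees $T',T''$ satisfies
\[
\chi(T)=1+\sqrt{\chi(T')^2+\chi(T'')^2}.
\]
Any $k$ disjoint nodes contribute at most $\sqrt k$ to the sum. Treating the leaves together and the internal nodes singly gives the upper bound in
\begin{equation}\label{eq:chi}
\max\{\sqrt n,\ h(T)+1\}\le\chi(T)\le n-1+\sqrt n .
\end{equation}
The lower bound comes from a constant vector and a coordinate vector. A pairwise tree has height $h=\lceil\log_2n\rceil$, and grouping its internal nodes by depth gives
\[
\chi(T)\le\sqrt n+\sum_{d<h}2^{d/2}\le(3+\sqrt2)\sqrt n .
\]
When $n$ is a power of two the constant is $2+\sqrt2$.

\begin{theorem}[Size of the rounding modulus]\label{thm:modulus}
Let $W\in\R^{m\times n}$.
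\begin{enumerate}
\item[(a)] Suppose each schedule in $\mathcal P$ uses at most $g$ distinct trees, all with $\chi(T)\le\chi$ and $h(T)\le h$. Then $K\le\sqrt g\,\chi\,u(1+u)^h\|W\|$.
\item[(b)] Under the shared policy, $\tfrac12nu\|W\|\le K\le(n+\sqrt n)\,u(1+u)^n\|W\|$.
\item[(c)] Under every policy, $K\le\gamma_n\asnorm{W}$. Under the free policy, $K\ge\tfrac14nu\asnorm{W}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For one tree $T$, the triangle inequality in $\R^m$ gives
\[
\Bigl(\sum_{i=1}^m\sigma_T(w_i,z)^2\Bigr)^{1/2}\le\sum_{v\in T}\|Wz^v\|\le\chi(T)\|W\|\|z\| .
\]
Square this, sum over the distinct trees of a schedule, and use $\psi_T\le u(1+u)^h\sigma_T$.

(b) The upper bound follows from (a) and~\eqref{eq:chi}. Let $T$ sum from left to right and $T'$ from right to left. The $n$ prefixes are nodes of $T$, the $n$ suffixes are nodes of $T'$, and the corresponding vectors $z^v$ add up to $(n+1)z$. Thus $\sigma_T(w_i,z)+\sigma_{T'}(w_i,z)\ge(n+1)|w_i\cdot z|$. Taking norms over $i$ gives $2\Phi(z)\ge(n+1)u\|Wz\|$.

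(c) The upper bound follows from Lemma~\ref{lem:dot}. For the lower bound, fix $z$ and a row $w$. Sort the products $w_kz_k$ as $t_1\ge\dots\ge t_n$, and let $s$ be their sum. Let $P$ be the total of the $n$ prefix sums and $P'$ the total of the $n$ suffix sums. Then $P+P'=(n+1)s$ and
\[
P-P'=\sum_{k<k'}|t_k-t_{k'}|\ge\frac12\sum_k|nt_k-s|\ge\frac n2\bigl(|w|\cdot|z|-|s|\bigr).
\]
Hence $\max\{|P|,|P'|\}=\frac12(|P+P'|+|P-P'|)\ge\frac n4|w|\cdot|z|$. So one of the two sorted orders has $\sigma_T(w,z)\ge\frac n4|w|\cdot|z|$. Choose it separately for each row and maximise over $z$.
\end{proof}

Part (a) covers a kernel that uses, say, one order for full tiles and another for leftover rows. Its factor $\sqrt g$ is needed: apply (c) to $g$ rows of a Hadamard matrix.

\subsection{Computing the Modulus of a Known Schedule}

Under a fixed policy, $K$ can be much smaller than the closed forms. It is the maximum of a convex function, but it has a good convex relaxation. Regard $a_{iv}=u(1+u)^{d(v)}w_i^v$, for $v\in T_i$, as a column vector. Let $\Theta$ be the set of weights $\theta_{iv}>0$ with $\sum_v\theta_{iv}=1$ for each $i$, and put
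\[
C(\theta)=\sum_i\sum_{v\in T_i}\frac{a_{iv}a_{iv}^\top}{\theta_{iv}}\in\R^{n\times n}.
\]
We use the Gaussian argument behind the little Grothendieck inequality and Nesterov's $\pi/2$ theorem~\cite{nesterov}.

\begin{theorem}[Convex relaxation]\label{thm:sdp}
Under a fixed policy, $K^2\le\inf_{\theta\in\Theta}\|C(\theta)\|\le\frac\pi2K^2$.
\end{theorem}

\begin{proof}
Cauchy--Schwarz gives $\Phi(z)^2=\sum_i(\sum_v|a_{iv}\cdot z|)^2\le z^\top C(\theta)z$, which is the first inequality. Let $X$ range over the compact convex set of positive semidefinite matrices of trace one. The function $\operatorname{tr}(C(\theta)X)$ is continuous, convex in $\theta$ and linear in $X$. Sion's minimax theorem~\cite{sion} therefore gives
\[
\inf_\theta\|C(\theta)\|=\max_X\inf_\theta\operatorname{tr}(C(\theta)X)=\max_X\sum_i\Bigl(\sum_v\sqrt{a_{iv}^\top Xa_{iv}}\Bigr)^2 .
\]
For a centred Gaussian vector $z$ with covariance $X$, Jensen's inequality gives
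\[
K^2=K^2\,\mathbb E\|z\|^2\ge\mathbb E\,\Phi(z)^2\ge\sum_i\Bigl(\sum_v\mathbb E|a_{iv}\cdot z|\Bigr)^2=\frac2\pi\sum_i\Bigl(\sum_v\sqrt{a_{iv}^\top Xa_{iv}}\Bigr)^2 .\qedhere
\]
\end{proof}

Replacing $\theta_{iv}$ by $(1-\alpha)\theta_{iv}+\alpha/(2n-1)$ multiplies $\|C(\theta)\|$ by at most $1/(1-\alpha)$. On the resulting polytope the objective is convex. Since $\|a_{iv}\|\le K$, its Lipschitz constant there is at most $K^2$ times a polynomial in $m$, $n$ and $1/\alpha$. Standard convex minimisation thus finds, in polynomial time, weights with $\|C(\theta)\|^{1/2}\le1.26K$. The optimiser need not be trusted, because every $\theta\in\Theta$ gives a sound bound. Checking it takes one spectral norm, computed once per layer.

\section{Order-Aware Robustness Certification}\label{sec:certificate}

Give each layer a policy, and let $\Phi_\ell$ and $K_\ell$ be its seminorm and modulus. Fix $x$ and $\varepsilon\ge0$. For $0\le\ell<L$, choose a centre $c_\ell$ and a radius $r_\ell$ with
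\[
z_\ell(x')\in B(c_\ell,r_\ell)\qquad\text{for all }x'\in B(x,\varepsilon).
\]
One choice is $c_\ell=0$ with either kind of Murray's radii. Another is $c_\ell=z_\ell(x)$ with $r_\ell=\varepsilon\prod_{k\le\ell}\lambda_k\|W_k\|$. Under a fixed policy, $\Phi_\ell(c_{\ell-1})$ takes $O(m_\ell n_\ell)$ operations to evaluate.

\paragraph{Hidden layers.}
Write $F_{k,\ell}=F_\ell\circ\dots\circ F_{k+1}$. Starting from $D_0=0$, and with $\rho_\ell=r_\ell+D_\ell$, define for $1\le\ell<L$
\begin{align*}
f_\ell&=\lambda_\ell(1+u)\bigl(\Phi_\ell(c_{\ell-1})+K_\ell\rho_{\ell-1}+A_{n_\ell}\sqrt{m_\ell}\bigr)
+\lambda_\ell u\bigl(\|W_\ell c_{\ell-1}+b_\ell\|+\|W_\ell\|\rho_{\ell-1}\bigr),\\
D_\ell&=f_\ell+\sum_{k=1}^{\ell-1}\Lambda_{k,\ell}f_k .
\end{align*}
Here $\Lambda_{k,\ell}$ is any Lipschitz constant of $F_{k,\ell}$ on $B(c_k,\rho_k)$. The product $\prod_{k<i\le\ell}\lambda_i\|W_i\|$ always qualifies, and so do sharper constants such as those of~\cite{fazlyab}.

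\paragraph{The margin.}
Let $\Lambda_k^{(j)}$ be a Lipschitz constant, on $B(c_k,\rho_k)$, of entry $i^*$ minus entry $j$ of $F_{k,L}$. Let $h\le n_L-1$ bound the heights of the trees permitted in the last layer. Define
\begin{equation}\label{eq:E}
E_j=\sum_{k=1}^{L-1}\Lambda_k^{(j)}f_k+\gamma_{h+2}\bigl(\tilde w_j\cdot|c_{L-1}|+\|\tilde w_j\|\rho_{L-1}\bigr)+u\tilde b_j+2(1+u)A_{n_L}.
\end{equation}
The overflow check is Murray's, with our bound on the activations:
\begin{equation}\label{eq:overflow}
(1+u)^{n_\ell}\max_i\|w_{\ell,i}\|\,\bigl(\|c_{\ell-1}\|+\rho_{\ell-1}\bigr)+A_{n_\ell}+\|b_\ell\|_\infty<F_{\max}\qquad(1\le\ell\le L).
\end{equation}
Any norm, seminorm or modulus in these formulas may be replaced by an upper bound.

\begin{lemma}[Margin deviation]\label{lem:deviation}
Assume~\eqref{eq:overflow}. Every permitted run on a representable $x'\in B(x,\varepsilon)$ is free of overflow and satisfies $|\hat M_j(x')-M_j(x')|\le E_j$.
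\end{lemma}

\begin{proof}
Put $y_\ell=F_\ell(\hat z_{\ell-1})$. We show by induction on $1\le\ell<L$ that layer $\ell$ does not overflow and
\begin{equation}\label{eq:induction}
\|\hat z_\ell-y_\ell\|\le f_\ell,\qquad\|y_\ell-z_\ell\|\le D_\ell-f_\ell .
\end{equation}
These inequalities place both $\hat z_\ell$ and $y_\ell$ in $B(c_\ell,\rho_\ell)$. Also $\hat z_0=x'\in B(c_0,\rho_0)$.

At layer $\ell$ we thus know that $\hat z_{\ell-1}\in B(c_{\ell-1},\rho_{\ell-1})$, so~\eqref{eq:overflow} and Lemma~\ref{lem:dot} exclude overflow. Consider a row with exact dot product $s$ against $\hat z_{\ell-1}$, computed dot product $\hat s$, and bias $b$. By~\eqref{eq:model},
\begin{equation}\label{eq:bias}
|\fl(\hat s+b)-(s+b)|\le(1+u)|\hat s-s|+u|s+b| .
\end{equation}
Take norms over the rows and apply~\eqref{eq:charge} and the Lipschitz bound for $\varphi_\ell$. This gives the first inequality in~\eqref{eq:induction}. The second follows from the telescoping sum
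\[
y_\ell-z_\ell=\sum_{k=1}^{\ell-1}\bigl(F_{k,\ell}(\hat z_k)-F_{k,\ell}(y_k)\bigr).
\]

The last layer does not overflow, for the same reason. The telescoping sum with $\ell=L$ shows that the margins of $y_L$ and $z_L$ differ by at most $\sum_k\Lambda_k^{(j)}f_k$. Apply~\eqref{eq:bias} and Lemma~\ref{lem:dot} to rows $i^*$ and $j$, and use $(1+u)\gamma_{h+1}+u=\gamma_{h+2}$. The margins of $\hat z_L$ and $y_L$ then differ by at most the remaining terms of~\eqref{eq:E}.
\end{proof}

Now let $\underline M_j$ be any lower bound on $M_j(x)$. It may be the exact margin, or a computed margin minus the bound~\eqref{eq:E} for radius $0$. For representable $x'$ in the ball,
\[
\hat M_j(x')\ \ge\ M_j(x')-E_j\ \ge\ \underline M_j-L_j\varepsilon-E_j ,
\]
which proves our main theorem.

\begin{theorem}[Order-aware robustness certificate]\label{thm:main}
Suppose that~\eqref{eq:overflow} holds and that, for every $j\ne i^*$, the margin $M_j$ is $L_j$-Lipschitz on $B(x,\varepsilon)$, $\underline M_j\le M_j(x)$, and
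\[
\underline M_j-L_j\varepsilon-E_j>0 .
\]
Then every permitted run on every representable $x'\in B(x,\varepsilon)$ is free of overflow and returns class $i^*$.
\end{theorem}

To compare with Section~\ref{sec:murray}, take $c_\ell=0$ and let the $\Lambda$'s be products of norms. Then
\[
D_\ell=\lambda_\ell\|W_\ell\|D_{\ell-1}+f_\ell,\qquad\sum_k\Lambda_k^{(j)}f_k=\|w_{L,i^*}-w_{L,j}\|D_{L-1}.
\]
Theorem~\ref{thm:modulus}(c) gives $(1+u)K_\ell+u\|W_\ell\|\le\gamma_{n_\ell+1}\asnorm{W_\ell}$. So, for radii no larger than his, induction gives $D_\ell\le D^{\rm M}_\ell$ and $E_j\le E^{\rm M}_j(\varepsilon)$, and his overflow checks imply ours. In each of his three checks, $\hat M_j(x)$ minus the centre term is an admissible $\underline M_j$. For the Measured-Radii check we take the smaller of his two radii at each layer.

\begin{corollary}[No certificate is lost]\label{cor:dominate}
Under any policies, every input certified by one of the three checks of~\cite{murray} is certified by Theorem~\ref{thm:main}. Once bounds on the $K_\ell$ are precomputed, this takes the same scalar recurrences per input, with coefficients that are no larger.
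\end{corollary}

\paragraph{Rounded activations and narrow storage.}
The assumption that hidden activations are exact can be dropped. Suppose that the computed value of $\varphi_\ell(a)$ is within $\mu|\varphi_\ell(a)|+\nu$ of the true one whenever $|\varphi_\ell(a)|<F'$. Compute $f_\ell$ and $\rho_\ell$ as above. The proof of Lemma~\ref{lem:deviation} bounds the norm of the activation before this extra rounding by $R_\ell=\|c_\ell\|+\rho_\ell$. Check that $R_\ell<F'$, and add $\mu R_\ell+\nu\sqrt{m_\ell}$ to $f_\ell$, $D_\ell$ and $\rho_\ell$ before moving on. Then~\eqref{eq:induction} holds again, and so does Theorem~\ref{thm:main}. With $\mu=2^{-11}$, $\nu=2^{-25}$ and $F'=65504$, this covers hidden activations stored in float16 and accumulated in IEEE float32.

\section{Optimality under Round-to-Nearest Arithmetic}\label{sec:lower}

This section concerns the terms of the bound that do not come from underflow. We therefore let the exponent range be unbounded: the format is $\F=\{a2^e:a,e\in\mathbb Z,\ |a|\le2^p\}$, and $A_n=0$. The constructions run unchanged in an IEEE format whenever their nonzero values stay in its normal range.

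\subsection{Attaining the Error of a Dot Product}

A \emph{binade} is an interval $[2^e,2^{e+1})$ or $[-2^{e+1},-2^e)$. For $s$ in either, put $\hu(s)=u2^e$, and put $\hu(0)=0$. The elements of $\F$ in the closure of the binade of $s$ are the multiples of $2\hu(s)$, and
\begin{equation}\label{eq:hu}
u|s|/2\le\hu(s)\le u|s| .
\end{equation}

We first move the products to a coarse grid, where the whole sum is exact. We then add a small increment to each product. It travels up the tree and is erased by rounding at the first node where the format is too coarse to hold it. The increments must not meet, so we send them along disjoint paths. The next lemma shows that this costs only a constant factor.

\begin{lemma}[Path decomposition]\label{lem:paths}
Label each node of a summation tree by zero or a power of two. The nodes can be partitioned into paths $P_1,\dots,P_n$, with $P_k$ running upwards from leaf $k$, so that the sum of all labels is at most $3\sum_k\Delta_k$, where $\Delta_k$ is the largest label on $P_k$.
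\end{lemma}

\begin{proof}
Build the paths from the leaves upwards. Two paths arrive at each internal node. Extend the one whose largest label so far is smaller, breaking ties arbitrarily, and end the other. Call a node a \emph{record} if its label exceeds all earlier labels on its path; every leaf is a record. The records on $P_k$ have distinct labels, which sum to at most $2\Delta_k$. Any other node has a label no larger than the maximum of the path that was extended to it. That is at most $\Delta_{k'}$, where $P_{k'}$ is the path that was ended there. Each path is ended at most once, so these labels sum to at most $\sum_k\Delta_k$.
\end{proof}

For a power of two $\zeta$, let $Z_\zeta=\{\pm3\zeta,\pm5\zeta,\pm7\zeta,\dots\}$.

\begin{lemma}[Attainment]\label{lem:attain}
Let $z\in Z_\zeta^n$ with $\|z\|_1\le\zeta/(48u)$, so that $z\in\F^n$. For every $w\in\R^n$ and every tree $T$ there is $w'\in\F^n$ with
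\[
\|w'-w\|_\infty\le\frac{100u}{\zeta}\,|w|\cdot|z|
\qquad\text{and}\qquad
w'\cdot z-\fl_T(w'\cdot z)\ge\frac u{24}\,\sigma_T(w,z).
\]
\end{lemma}

\begin{proof}
Scaling by a power of two commutes with rounding, so assume $\zeta=1$. The case $w=0$ is trivial. Otherwise put $S=|w|\cdot|z|$, and let $G$ be the power of two with $8uS\le G<16uS$. Every $t$ in the box
\[
\mathcal B=\{t\in\R^n:|t_k-w_kz_k|\le6|z_k|G\text{ for all }k\}
\]
satisfies
\begin{equation}\label{eq:box}
4u\|t\|_1\le4uS+24u\|z\|_1G\le G .
\end{equation}

\emph{Step 1: moving to the grid.}
Call a number $t$ \emph{good for $k$} if it is a nonzero multiple of $G$ and $t+\hu(t)\in z_k\F$. We claim that each half of the $k$th side of $\mathcal B$ contains such a number.

Put $a=|z_k|G$. The half has length $6a$, so it contains an interval of length $2a$ that avoids $(-a,a)$. In that interval, endpoints of binades are at least $a$ apart. It therefore contains some $[y,y+a)$ that lies in one binade. There $\hu$ is constant, and at most $G/4$ by~\eqref{eq:hu} and~\eqref{eq:box}. As $t$ runs over the $|z_k|$ multiples of $G$ in $[y,y+a)$, the integers $t/\hu(t)+1$ form an arithmetic progression whose difference is a power of two. Since $z_k$ is odd, it divides one of them. The quotient has magnitude at most $(2^{p+1}+1)/3\le2^p$, so that $t$ is good for $k$.

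Thus $(w_kz_k)_k$ lies in a sub-box of $\mathcal B$ whose vertices have all coordinates good. A convex function on a box is maximised at a vertex. So there is a vertex $t$ whose partial sums $s_v=\sum_{k\in v}t_k$ satisfy
\begin{equation}\label{eq:vertex}
\sum_v|s_v|\ge\sigma_T(w,z).
\end{equation}
Each $s_v$ is a multiple of $G$. By~\eqref{eq:box}, it lies in $\F$ and has $\hu(s_v)\le G/4$.

\emph{Step 2: increments that rounding erases.}
Apply Lemma~\ref{lem:paths} with the labels $\hu(s_v)$. Then $0<\hu(t_k)\le\Delta_k\le G/4$. For $\xi\in\R^n$, let $R(\xi)$ be the result of rounding each $t_k+\xi_k$ and summing along $T$ in floating point. We claim that
\begin{equation}\label{eq:erase}
R(\xi)=\sum_kt_k\qquad\text{whenever }0\le\xi_k\le\Delta_k\text{ for all }k .
\end{equation}
This holds at $\xi=0$, where every operation is exact. Rounding is monotone, so $R$ is nondecreasing in each argument. It therefore suffices to treat $\xi=(\Delta_k)_k$.

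Let $v\in P_k$. If $s_v\ne0$, the right endpoint of its binade is a multiple of $G/2$ greater than $s_v$. Hence $s_v+\Delta_k$ lies in the same binade as $s_v$. There are two cases.
\begin{itemize}
\item If $\hu(s_v)<\Delta_k$, then $s_v=0$ or $\Delta_k$ is a multiple of $2\hu(s_v)$. Either way $s_v+\Delta_k\in\F$.
\item If $\hu(s_v)=\Delta_k$, then $s_v+\Delta_k$ lies midway between $s_v$ and its successor. As a multiple of $G$, the number $s_v$ is a multiple of $4\hu(s_v)$. Its significand is therefore even, and the tie rounds to $s_v$.
\end{itemize}
Let $v_k$ be the lowest node of $P_k$ with label $\Delta_k$. By induction up the tree, the computed value at $v\in P_k$ is $s_v+\Delta_k$ strictly below $v_k$, and $s_v$ from $v_k$ onwards. Indeed, the child of an internal node $v$ that is not on $P_k$ is the top of another path, and so supplies its partial sum with no increment. The exact result of the operation at $v$ is thus $s_v+\Delta_k$ up to and including $v_k$, where the two cases apply, and $s_v$ above it. The root is the top of a path, which proves~\eqref{eq:erase}.

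\emph{Step 3: choosing the weights.}
Let $t_k+\xi_k$ be the largest element of $z_k\F$ in $[t_k+\hu(t_k),\,t_k+\Delta_k]$. It exists because $t_k$ is good. It lies in the binade of $t_k$, so the next element of $z_k\F$ exceeds it by at most $2u|t_k+\xi_k|\le4\hu(t_k)$. Hence
\[
\xi_k\ge\max\{\hu(t_k),\ \Delta_k-4\hu(t_k)\}\ge\Delta_k/4 ,
\]
because $\Delta_k/\hu(t_k)$ is either at most $4$ or at least $8$.

Set $w'_k=(t_k+\xi_k)/z_k\in\F$. Then $|w'_k-w_k|\le6G+G/12\le100uS$. By~\eqref{eq:erase}, Lemma~\ref{lem:paths}, \eqref{eq:hu} and~\eqref{eq:vertex},
\[
w'\cdot z-\fl_T(w'\cdot z)=\sum_k\xi_k\ge\frac14\sum_k\Delta_k\ge\frac1{12}\sum_v\hu(s_v)\ge\frac u{24}\,\sigma_T(w,z).\qedhere
\]
\end{proof}

\subsection{Optimality for Every Layer}

Lemma~\ref{lem:attain} changes the weights and leaves the input alone. It can therefore be applied to all rows of a matrix at once.

\begin{theorem}[Layerwise optimality]\label{thm:layer}
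Let $W\in\R^{m\times n}$ have seminorm $\Phi$ and modulus $K$ under any policy $\mathcal P$. Let $c\in\R^n$ and $\rho>0$ satisfy $\beta:=nu(1+\|c\|/\rho)\le2^{-12}$. Then there are a schedule in $\mathcal P$, an input $z\in\F^n\cap B(c,\rho)$ and a matrix $W'\in\F^{m\times n}$ such that $\|w'_i-w_i\|\le4800\beta\|w_i\|$ for every row and
\[
\|\fl(W'z)-W'z\|\ge\frac{\Phi(c)+K\rho}{57}.
\]
\end{theorem}

\begin{proof}
Since $\Phi(c+a)+\Phi(c-a)\ge2\Phi(a)$ for all $a$, a maximiser $y$ of $\Phi$ on $B(c,3\rho/4)$ satisfies
\[
\Phi(y)\ge\max\{\Phi(c),\tfrac34K\rho\}\ge\tfrac37\bigl(\Phi(c)+K\rho\bigr).
\]
Let $\zeta$ be the power of two with $\rho/(48\sqrt n)<\zeta\le\rho/(24\sqrt n)$. Consecutive points of $Z_\zeta$ are at most $6\zeta$ apart. By convexity, some $z\in Z_\zeta^n$ has $\Phi(z)\ge\Phi(y)$ and $\|z-y\|\le6\zeta\sqrt n\le\rho/4$. Then $z\in B(c,\rho)$ and
\[
\|z\|_1/\zeta\le\sqrt n\,\|z\|/\zeta\le48\beta/u\le1/(48u).
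\]
Take a schedule that attains $\Phi(z)$, and apply Lemma~\ref{lem:attain} to each row with its tree. This gives $\|w'_i-w_i\|\le100u\sqrt n\,\|w_i\|\|z\|/\zeta\le4800\beta\|w_i\|$. As $u\sigma_T\ge(1+u)^{-n}\psi_T$, the error has norm at least $(1+u)^{-n}\Phi(z)/24$. Finally, $\frac73\cdot24\,(1+u)^n<57$.
\end{proof}

So any sound bound that changes by at most a constant factor under these perturbations is at least a constant multiple of~\eqref{eq:charge}, at every matrix. For fixed $W$, $c$ and $\rho$, the perturbation tends to zero with $u$. It cannot be omitted, since special matrices such as the identity are multiplied exactly.

Taking $c=0$ and using Section~\ref{sec:modulus}, we obtain efficiently computable constants that are optimal in this sense for the free, the shared and every fixed policy. In particular, Murray's layer constant is optimal up to a constant factor under the free policy. Some restriction on the orders is necessary in order to replace $\asnorm{W}$ by $\|W\|$.

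\subsection{Optimality across Layers}

The bound~\eqref{eq:E} adds the errors of different layers. The next theorem, proved in Appendix~\ref{app:depth}, shows that they can really accumulate in this way.

\begin{theorem}[Optimality in width and depth]\label{thm:depth}
Let $T$ be any tree with $n\ge2$ leaves, and let $H\ge1$ satisfy $Hn^{3/2}u\le2^{-26}$. There are a two-class ReLU network with $H$ hidden layers of width $n$, in which every row is summed along $T$, and an input $x\in\F^n$ with the following properties. Every product of spectral norms of distinct layers is at most $2$, the deterministic radii for $\varepsilon=0$ are at most $5$, and
\[
M_j(x)-\hat M_j(x)\ge H\chi(T)\,u/200 .
\]
\end{theorem}

For all networks with these bounds on norms and radii, Theorem~\ref{thm:modulus}(a) and~\eqref{eq:chi} give $E_j=O(H\chi(T)u)$. The worst-case deviation of the margin is therefore $\Theta(H\chi(T)u)$ for every tree. This is $\Theta(Hnu)$ for sequential and $\Theta(H\sqrt n\,u)$ for pairwise summation. By~\eqref{eq:chi}, no tree improves on the latter by more than a constant factor.

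For sequential summation even the leading constant is sharp. Let $p$ be even, as in float32, and use in each of $H$ bias-free ReLU layers
\[
W=\begin{pmatrix}1&\sqrt u\,\mathbf 1^\top\\ \sqrt u\,\mathbf 1&0\end{pmatrix},\qquad\text{with input}\quad x=\begin{pmatrix}1\\ \sqrt u\,\mathbf 1\end{pmatrix}\in\F^n .
\]
Since $\fl(1+u)=1$, left-to-right summation returns $x$ at every layer. In real arithmetic the activations stay entrywise at least $x$, so the first entry grows by at least $(n-1)u$ per layer. Thus the deviation is at least $H(n-1)u$. Both $\|W\|$ and $\|x\|$ are at most $1+nu$, so our bound $D_H$ is $(1+o(1))Hnu$ as $n\to\infty$ with $Hnu\to0$.

\section{Comparison of the Bounds}\label{sec:comparison}

Consider a ReLU network without biases. Take $c_\ell=0$, the deterministic radii, and products of norms for all Lipschitz constants, and omit the underflow terms. Then $\rho_\ell=(1+\tau_\ell)\|W_\ell\|\rho_{\ell-1}$, where $\tau_\ell=u+(1+u)K_\ell/\|W_\ell\|$. The hidden layers contribute
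\begin{equation}\label{eq:closed}
L_j\,r_0\Bigl(\prod_{\ell<L}(1+\tau_\ell)-1\Bigr)
\end{equation}
to $E_j$. Murray's bound has the same form with $\tau_\ell=\gamma_{n_\ell+1}\asnorm{W_\ell}/\|W_\ell\|$.

\paragraph{Orthogonal layers.}
Table~\ref{tab:hadamard} evaluates the bracket in~\eqref{eq:closed} for normalised Hadamard layers. A shared order alone reduces it about $80$-fold.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Bound & Order of $\tau_\ell$ & $\prod_\ell(1+\tau_\ell)-1$\\
\midrule
Murray~\cite{murray}, any policy & $n^{3/2}u$ & $0.64$\\
Ours, unknown shared order & $nu$ & $0.0080$\\
Ours, shared pairwise tree & $\sqrt n\,u$ & $0.00042$\\
\bottomrule
\end{tabular}
\caption{\label{tab:hadamard}Bounds for $32$ hidden layers of width $n=4096$ at float32.}
\end{table}

\paragraph{Murray's CIFAR-10 model.}
This model has no biases. Its hidden layers have $3072$, $512$, $256$ and five times $128$ inputs, and he reports $r_0/\varepsilon=207$. Under the shared policy, Theorem~\ref{thm:modulus}(b) gives $\sum_\ell\tau_\ell\le4640u$ at float32, whatever the weights. At that value of $r_0/\varepsilon$, our centre and ball corrections together are at most
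\[
\Bigl(0.115+0.0032\,\frac{\|\tilde w_j\|}{\|w_{L,i^*}-w_{L,j}\|}\Bigr)L_j\varepsilon ,
\]
where the second term comes from the output layer. For his standard check he reports a ratio of mean correction to mean Lipschitz term of $1.09$.

\paragraph{Arbitrary orders.}
Let the hidden weights alternate between $\operatorname{diag}(2,\frac12)$ and $\operatorname{diag}(\frac12,2)$, with $W_L=I$. The recurrence~\eqref{eq:murrayD} doubles the error at every layer, so Murray's ball term is $\Omega(2^Lur_0)$ in all three modes. Every $F_{k,\ell}$ is $2$-Lipschitz, so~\eqref{eq:E} with radii $2r_0$ is $O(Lur_0)$ when $Lu\le1$, even under the free policy.

\section{Related Work}

\paragraph{Certification under rounding.}
Jia and Rinard~\cite{jia} and Zombori et al.~\cite{zombori} used rounding to defeat complete verifiers. Sz\'asz et al.~\cite{szasz} showed that the summation order can be exploited as well. They describe a deployment by its set of possible expression trees, and our policies add the relation between rows. The closest work is Murray's~\cite{murray}. From it we take the network model, the overflow check and the plan of subtracting a uniform deviation bound from a real-arithmetic certificate. The telescoping in Lemma~\ref{lem:deviation} is a standard device. Componentwise error analyses of inference, including rounded activations, appear in~\cite{beuzeville}, and wide accumulation is analysed in~\cite{blanchard}.

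\paragraph{Upper bounds for sums and products.}
The bound $\gamma_n\asnorm{W}\|z\|$ is classical, as is the role of partial sums~\cite[Chapters~3 and~4]{higham}. Hallman and Ipsen~\cite{hallman} give the form for general trees that we use. Replacing $n$ by the height of the tree is also classical. For pairwise summation it gives order $\sqrt n\log n\cdot u\|W\|$, from which Theorem~\ref{thm:modulus}(a) removes the logarithm. For sequential summation it gives no gain. We know of no earlier statement of Theorem~\ref{thm:modulus}(a), though it is a short step from these bounds. Semidefinite programming has been used to bound the roundoff of small programs~\cite{magron}, and the technique of Theorem~\ref{thm:sdp} is standard~\cite{nesterov}. Summation trees of real libraries can be recovered by testing~\cite{xie}, and Sao et al.~\cite{sao} study how the tree affects the second moment of the error.

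\paragraph{Lower bounds.}
Sharpness results for summation, such as those of Lange and Rump~\cite{lange}, concern the worst case over all data. Absorbing a small term through a tie is the familiar way to attain such bounds, and our sequential example uses it. Lemma~\ref{lem:attain} instead works near any prescribed weights and for any tree. We are not aware of an earlier result of that kind.

\section{Conclusion}

We strengthened Murray's certificate by keeping track of which summation orders the rows of a layer can use together. The worst-case charge per layer falls from $n^{3/2}u$ to $nu$ for any shared order, and to $\sqrt n\,u$ for a pairwise one. Round-to-nearest arithmetic attains the charge up to a constant near every weight matrix, and attains the total over the layers on suitable networks.

The lower bounds concern the rounding correction only; they do not say that a given network's Lipschitz constants are tight. Their constants are also large, and the hypothesis of Theorem~\ref{thm:depth} admits float64 but not float32. The upper bounds need no such hypothesis. A certificate is valid only if the deployed kernel obeys the stated policy and~\eqref{eq:model}, so the truncating block adders of tensor cores remain to be treated. It also remains to mechanise the results and to measure how many certificates they recover on trained models.

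\appendix
\section{Proof of Theorem~\ref{thm:depth}}\label{app:depth}

We build one layer that fixes $x$ in floating point but moves it in real arithmetic, and we repeat that layer $H$ times. Write $\chi=\chi(T)\le2n$.

\paragraph{The input.}
Choose a nonnegative unit vector $y$ with $\sum_v\|y^v\|=\chi$. Let $\zeta$ be the power of two with $1/(2\sqrt n)<\zeta\le1/\sqrt n$, and let $x_k$ be the least element of $Z_\zeta$ that is at least $y_k$. Then $3\zeta\le x_k\le y_k+3\zeta$, so
\[
x_k>\frac3{2\sqrt n},\qquad\|x\|\le4,\qquad\|x\|_1\le8n\zeta\le\frac\zeta{48u},\qquad\sum_v\|x^v\|\ge\chi .
\]
The unit vector $\bar x=x/\|x\|$ has all entries at least $3/(8\sqrt n)$.

\paragraph{A real matrix with large partial sums.}
Let $\Pi=I-\bar x\bar x^\top$, with rows $\Pi_i$. Let $U$ be a uniformly random orthogonal matrix, and put $Q=\bar x\bar x^\top+\Pi U\Pi$. Then $\|Q\|=1$ and $Q\bar x=Q^\top\bar x=\bar x$. For a fixed vector $a$,
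\[
(Qa)_i=\bar x_i(\bar x\cdot a)+\Pi_i\cdot U\Pi a .
\]
The second term is symmetrically distributed. Its mean absolute value is at least $\sqrt{2/(\pi n)}\,\|\Pi_i\|\|\Pi a\|$, because a standard Gaussian vector is a uniform unit vector times an independent length of mean at most $\sqrt n$.

For a constant $\alpha$ and a symmetric variable $Y$ we have $\mathbb E|\alpha+Y|\ge\max\{|\alpha|,\mathbb E|Y|\}$. Also $\sum_i\|\Pi_i\|\ge\sum_i\|\Pi_i\|^2=n-1\ge n/2$, and $\frac3{16}\sqrt{2/\pi}>\frac17$. Therefore
\[
\mathbb E\sum_i\bar x_i|(Qa)_i|\ge\max\Bigl\{|\bar x\cdot a|,\ \frac{\|\Pi a\|}7\Bigr\}\ge\frac{\|a\|}8 .
\]
Sum this over $a=x^v$ for $v\in T$. It follows that we can fix $Q$, with rows $q_i$, so that $\sum_i\bar x_i\,\sigma_T(q_i,x)\ge\chi/8$.

\paragraph{The network.}
Apply Lemma~\ref{lem:attain} at the input $x$ to each $q_i$, giving the rows of a matrix $W$, and to $\bar x$, giving a vector $w$. Each of these vectors moves by at most $800nu$ in Euclidean norm. With $\omega=800n^{3/2}u$ we thus have
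\[
\|W-Q\|\le\omega,\qquad\|w-\bar x\|\le\omega,\qquad H\omega\le1.2\cdot10^{-5},\qquad(1+\omega)^{H+1}\le1.001 .
\]
Put $e=Wx-\fl(Wx)$. Lemma~\ref{lem:attain} gives the first of the following bounds, and~\eqref{eq:charge} with Theorem~\ref{thm:modulus}(a) gives the second:
\[
\bar x\cdot e\ge u\chi/192,\qquad\|e\|\le5u\chi\le10nu .
\]
Let $b=x-\fl(Wx)=(Q-W)x+e$. Then $|b_i|\le3210nu\le x_i/2$. The difference of two positive floating-point numbers within a factor two of each other is representable (Sterbenz's lemma~\cite{higham}), so $b\in\F^n$.

Every hidden layer has weights $W$ and bias $b$. The output layer has rows $w$ for class $i^*$ and $0$ for class $j$, and no bias. Products of spectral norms are at most $1.001$, and the deterministic radii are at most $1.001(4+H\|b\|)\le5$.

\paragraph{The two executions.}
By the choice of $b$, every computed hidden activation equals $x$. Put $d_\ell=\sum_{k=0}^{\ell-1}W^ke$. For $\ell\le H$ we have $\|d_\ell\|\le11Hnu<\min_kx_k$, so $x+d_\ell$ is positive. Since
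\[
W(x+d_{\ell-1})+b=x+e+Wd_{\ell-1}=x+d_\ell ,
\]
the real activation of layer $\ell$ is $x+d_\ell$. Lemma~\ref{lem:attain} gives $w\cdot x\ge\fl_T(w\cdot x)$, and hence $M_j(x)-\hat M_j(x)\ge w\cdot d_H$.

For $k<H$, the identity $\bar x^\top Q^k=\bar x^\top$ gives $\|w^\top W^k-\bar x^\top\|\le(1+\omega)^{k+1}-1\le2H\omega$. Therefore
\[
w\cdot d_H\ge H\bigl(\bar x\cdot e-2H\omega\|e\|\bigr)\ge Hu\chi\Bigl(\frac1{192}-10H\omega\Bigr)\ge\frac{Hu\chi}{200},
\]
which proves the theorem. \qed

\end{document}
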